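\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\def\nid{\noindent}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\p{{\bf p}}
\def\uu{{\bf u}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\W{{\bf W}}
\def\half{{\textstyle\frac12}}
\def\eps{\epsilon}
\def\sect#1{\vskip14pt\nid{\bf #1}\par\nobreak\vskip4pt\nid\ignorespaces}
\def\head#1{\vskip6pt\nid{\bf #1}}
\def\done{\hfill$\square$\vskip6pt}

\begin{document}

\title{Pure Significance Tests for Multinomial Distributions: a Floor for the Power at Every Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\nid The {\it pure significance test} (PST) of a multinomial hypothesis rejects the least probable outcomes. Perlman (2024) suggested that its power against the uniform alternative is smallest when the $k$ cell probabilities are equal. For the randomized test this is false, but it becomes true after a correction that we determine up to a constant factor. The ordered probabilities of every multinomial distribution with $n$ trials majorize those of the equiprobable multinomial with $n+24k$ trials. Any correction valid for all $n$ needs more than $k/4$ extra trials; for the binomial it is exactly one. Consequently, with $r$ repeated observations, the Type 2 error probability at every level is at most $\exp(24rk^2/n)$ times its value in the equiprobable case. When $k$ divides $n$, no bound uniform in the level has an exponent of smaller order. For fixed $k$ and $r$, large $n$, and levels bounded away from 0 and 1, a single extra trial suffices to compare the acceptance regions. When $k$ is a power of 2, the majorization extends to non-identical independent trials, with $k\log_2k$ extra trials.
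\end{abstract}

\newpage

\sect{1. Pure significance tests and the equiprobable case.}
Let $f_{n,\p}$ be the probability mass function (pmf) of the multinomial distribution with $n$ trials and cell probabilities $\p=(p_1,\dots,p_k)$, $k\ge2$. Its sample space ${\cal S}_{k,n}$ has $\binom{n+k-1}{k-1}$ points. Given $r$ independent observations, the {\it pure significance test (PST)} rejects the hypothesis $f_{n,\p}$ when their joint pmf $f_{n,\p}^{\otimes r}$ falls below a critical value. Throughout, the test is randomized at the critical value so that its size is exactly $\alpha\in(0,1)$.

Let $N_{n,r}(\p;\alpha)$ be the number of outcomes that the PST accepts, each counted with its probability of acceptance. No test of size $\alpha$ accepts fewer. Thus the PST is most powerful against the uniform distribution on the sample space, and its Type 2 error probability there is
\begin{equation}\label{beta}
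\beta_{n,r}(\p;\alpha)=N_{n,r}(\p;\alpha)\big/|{\cal S}_{k,n}|^r .
\end{equation}

Perlman (2024) proposed that the equal-cell-probability (ecp) case $\uu=(\frac1k,\dots,\frac1k)$ should give a floor for the power. If so, one calculation would serve for all null hypotheses. He proved that $\uu$ minimizes the Kullback-Leibler divergence and conjectured that it maximizes the expected $p$-value. For the binomial he conjectured further that the ordered probabilities increase in the majorization order as $\p$ moves away from $\uu$ (his Conjecture 7.6). Majorization is the natural language here: for $r=1$, a floor at all levels is the same as the statement that $f_{n,\p}$ majorizes $f_{n,\uu}$.

We show that the exact floor fails and measure the failure by a number of extra trials, in the spirit of the deficiency of Hodges and Lehmann (1970). The main result (Theorem 3.2) is that $f_{n,\p}$ majorizes $f_{n+24k,\uu}$ for all $k$, $n$, and $\p$, and that a correction of order $k$ is necessary. This yields a floor for the power that holds at every level and for every number of observations (Theorem 3.3).

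The closest earlier results concern single functionals of the ordered probabilities. Shepp and Olkin (1981) showed that the Shannon entropy of the multinomial is largest at $\uu$. For sums of independent Bernoulli variables, Hillion and Johnson (2017) proved that the entropy is concave in the parameters. Wang (2026) proved the same for R\'enyi entropies of order below 1, and showed that it fails for every order above 1. Majorization compares all these functionals at once. Hoeffding (1956) compared a Bernoulli sum with the binomial distribution of the same mean, on intervals containing that mean. Madiman, Melbourne, and Roberto (2023) bound the concentration of Bernoulli sums from above, whereas we need bounds from below. For the computation of multinomial acceptance regions, see Resin (2023).

Section 2 introduces a version of majorization with a scale factor, and Section 3 states the results. The binomial case is treated in Section 4. Section 5 shows how to equalize two cells at the cost of a bounded number of trials, and Section 6 deduces the main inequality. The lower bounds appear in Section 7 and non-identical trials in Section 8. Appendix 1 contains the one-dimensional proofs and Appendix 2 the large-sample proof.

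\sect{2. Majorization with a scale factor.}
For a pmf $f$ on a finite set and real $d\ge0$, let
\begin{equation*}
M_f(d)=\max\Big\{\sum\nolimits_xh(x)f(x)\ \Big|\ 0\le h\le1,\ \sum\nolimits_xh(x)\le d\Big\}.
\end{equation*}
At an integer $d$ this is the sum of the $d$ largest probabilities. The function $M_f$ is nondecreasing, concave, and linear between integers. For $\kappa>0$ write
\begin{equation*}
f\succ_\kappa g\quad\text{if}\quad M_f(\kappa d)\ge M_g(d)\ \ \text{for all }d\ge0 .
\end{equation*}
Then $\succ_1$, written $\succ$, is ordinary majorization after padding with zeros; see Marshall, Olkin, and Arnold (2011). The same notation is used for random vectors. The relation weakens as $\kappa$ increases, and the factors multiply along a chain of comparisons. If $f\succ_\kappa g$, then at each level the PST for $f$ accepts at most $\kappa$ times as many outcomes as the PST for $g$.

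\head{Lemma 2.1.} Let $f(a,x)=\mu(a)f_a(x)$ and $g(b,y)=\nu(b)g_b(y)$, where $\mu,\nu,f_a,g_b$ are pmfs. Let $Q$ be a stochastic matrix with $\mu Q=\nu$. Suppose that $f_a\succ_{\kappa(a,b)}g_b$ whenever $Q(a,b)>0$, and that
\begin{equation*}
\sum\nolimits_aQ(a,b)\kappa(a,b)\le\kappa\quad\text{for every }b .
\end{equation*}
Then $f\succ_\kappa g$.

\head{Proof.} We have $M_g(d)=\sum_b\nu(b)M_{g_b}(d_b)$ for some $d_b\ge0$ with sum at most $d$. Put $d'_a=\sum_bQ(a,b)\kappa(a,b)d_b$, so that $\sum_ad_a'\le\kappa d$. By concavity,
\begin{equation*}
M_f(\kappa d)\ge\sum_a\mu(a)M_{f_a}(d_a')\ge\sum_{a,b}\mu(a)Q(a,b)M_{g_b}(d_b)=M_g(d).
\end{equation*}
\done

Taking $Q$ to be the identity shows that a comparison may be made conditionally on any variable that has the same law under $f$ and $g$. We call this {\it conditioning}. In particular,
\begin{equation}\label{tensor}
f\succ_\kappa g,\ \ f'\succ_{\kappa'}g'\quad\Longrightarrow\quad f\otimes f'\succ_{\kappa\kappa'}g\otimes g'.
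\end{equation}
Taking all $f_a$ and $g_b$ to be point masses shows that $\mu\succ_\kappa\mu Q$ if the column sums of $Q$ are at most $\kappa$. Hence $\X\succ\X+\Y$ for independent integer vectors $\X$ and $\Y$. Deleting one of $n+1$ trials at random has column sums $\sum_j(y_j+1)/(n+1)$, ${\bf y}\in{\cal S}_{k,n}$, so
\begin{equation}\label{delete}
f_{n+1,\p}\succ_\kappa f_{n,\p}\quad\text{with}\quad\kappa=\frac{n+k}{n+1}.
\end{equation}

Write $B(m,\theta)$ for the binomial pmf and $*$ for convolution. A {\it Bernoulli sum} is a sum of independent Bernoulli variables with arbitrary parameters in $[0,1]$. Its support is an interval, on which its pmf is strictly log concave by Newton's inequalities. A {\it fair trial} on a pair of cells falls in each of the two with probability $\half$. The next fact is standard.

\head{Lemma 2.2.} Let $\X$ be the vector of cell counts of independent trials, not necessarily identically distributed. Given all counts other than $X_i$ and $X_j$, the count $X_i$ is distributed as a Bernoulli sum with $X_i+X_j$ terms.

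\head{Proof.} The generating function of $\X$ is a product of linear forms with nonnegative coefficients, so it does not vanish when all variables lie in the open upper half-plane. Differentiation and substitution of real values preserve this property, unless the result is identically zero (Wagner (2011), Section 2). The conditional generating function of $X_i$ is obtained by such operations. It therefore has only real zeros, nonnegative coefficients, and degree at most $X_i+X_j$.\done

\sect{3. The floor for the power.}
Call $\alpha\in(0,1)$ a {\it natural level} if the ecp test of size $\alpha$ needs no randomization. Natural levels exist whenever $n\ge2$, and the exact floor fails at each of them.

\head{Proposition 3.1.} If $\alpha$ is a natural level, there are vectors $\p$ arbitrarily close to $\uu$ with $\beta_{n,r}(\p;\alpha)>\beta_{n,r}(\uu;\alpha)$.

\head{Proof.} Let $A=\{f_{n,\uu}^{\otimes r}>t\}$ be the ecp acceptance region. By Proposition 4.1 of Perlman (2024), $\P_\p[f_{n,\uu}(\X)\le s]\ge\P_\uu[f_{n,\uu}(\X)\le s]$ for all $\p$ and $s$. Since the observations are independent, $\P_\p(A)\le\P_\uu(A)=1-\alpha$. The polynomial $\P_\p(A)$ vanishes at $(1,0,\dots,0)$, so it is not constant near $\uu$. Thus $\P_\p(A)<1-\alpha$ for some $\p$ arbitrarily close to $\uu$. For $\p$ close enough, $A$ still consists of the $|A|$ most probable outcomes, so $N_{n,r}(\p;\alpha)>|A|$.\done

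In particular, Perlman's Conjecture 7.6 fails for every $n\ge2$. For example, the largest probability of $B(2,\frac23)$ is $\frac49<\half$. The following theorem repairs the conjectured comparison with the ecp case and extends it to all $k$.

\head{Theorem 3.2.} For all $k\ge2$, $n\ge0$, and $\p$,
\begin{equation}\label{main}
f_{n,\p}\succ f_{n+24k,\uu}.
\end{equation}
If $c_k$ is the least integer $c\ge0$ such that $f_{n,\p}\succ f_{n+c,\uu}$ for all $n$ and $\p$, then $c_2=1$ and
\begin{equation}\label{ck}
\frac{k+1}4\le\frac{\lfloor k^2/4\rfloor}{k-1}\le c_k\le24k .
\end{equation}
\done

By \eqref{tensor}, the same correction serves for any number of observations:
\begin{equation}\label{regions}
N_{n,r}(\p;\alpha)\le N_{n+c_k,r}(\uu;\alpha)\quad\text{for all }n,r,\p,\alpha .
\end{equation}
To compare powers we return to a common sample space.

\head{Theorem 3.3.} (i) For all $k\ge2$, $n,r\ge1$, $\p$, and $\alpha$,
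\begin{equation}\label{floor}
\beta_{n,r}(\p;\alpha)\le e^{24rk^2/n}\,\beta_{n,r}(\uu;\alpha).
\end{equation}
For $k=2$ the factor can be replaced by $\big(\frac{n+2}{n+1}\big)^r$.

\nid(ii) If $k$ divides $n$, then
\begin{equation*}
\frac{rk^2}{36n}\le\ \sup_{\p,\alpha}\ \log\frac{\beta_{n,r}(\p;\alpha)}{\beta_{n,r}(\uu;\alpha)}\ \le\frac{24rk^2}n .
\end{equation*}

\head{Proof of (i).} By Theorem 3.2 and \eqref{delete}, $f_{n,\p}\succ_\rho f_{n,\uu}$ with
\begin{equation*}
\rho=\prod_{i=1}^{c_k}\Big(1+\frac{k-1}{n+i}\Big)\le e^{24k^2/n}.
\end{equation*}
Now use \eqref{tensor} and \eqref{beta}. Part (ii) is proved in Section 7.\done

The lower bounds in Theorems 3.2 and 3.3 come from levels close to 1. At ordinary levels and in large samples, one extra trial is enough (proved in Appendix 2). By Proposition 3.1 it cannot be omitted at any natural level.

\head{Theorem 3.4.} Fix $k$, $r$, and $0<\delta<\half$. There is an $n_0$ such that
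\begin{equation*}
N_{n,r}(\p;\alpha)\le N_{n+1,r}(\uu;\alpha)
\end{equation*}
for all $n\ge n_0$, all $\p$, and all $\alpha\in[\delta,1-\delta]$.\done

\head{Remark 3.5.} By \eqref{main}, every Schur-concave functional is at most as large at $f_{n,\p}$ as at $f_{n+24k,\uu}$. This includes the R\'enyi entropies of all orders in $[0,\infty]$. Also, the expected mid-$p$-value under the uniform alternative is $\int_0^1\beta_{n,r}(\p;\alpha)\,d\alpha$, so it obeys the bound \eqref{floor}. We make no claim about Perlman's exact conjecture for the ordinary expected $p$-value.\done

\sect{4. The binomial case ($k=2$).}
The basic comparison needs one extra trial.

\head{Proposition 4.1.} (i) If $|\theta'-\half|\le|\theta-\half|$, then $B(m,\theta)\succ B(m+1,\theta')$.

\nid(ii) Every Bernoulli sum with $m$ terms majorizes $B(m+1,\half)$.\done

It suffices to compare the functions $M$ at an integer $d$ with $1\le d\le m$. Fix such a $d$ and put $A=m+2-d$. Let $W_{m,a}(\theta)$ be the probability that $B(m,\theta)$ assigns to the {\it window} $\{a,\dots,a+d-1\}$. These are the acceptance curves used for binomial confidence intervals; see Schilling and Doi (2014). Define the peak heights
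\begin{equation*}
H_a=\max_\theta W_{m+1,a}(\theta),\qquad a=0,\dots,A .
\end{equation*}
Clearly $H_0=1$ and $H_a=H_{A-a}$. The following lemma and Proposition 4.1(ii) are proved in Appendix 1.

\head{Lemma 4.2.} $H_a$ is nonincreasing for $0\le a\le A/2$.\done

\head{Proof of Proposition 4.1(i).} For $1\le a\le A-1$, the difference $W_{m,a}-W_{m,a-1}$ has the sign of $\theta-\theta_a$, where
\begin{equation*}
\Big(\frac{\theta_a}{1-\theta_a}\Big)^d=\binom m{a-1}\Big/\binom m{a+d-1}.
\end{equation*}
Put $\theta_0=0$ and $\theta_A=1$. Then $\theta_a$ is strictly increasing and $\theta_{A-a}=1-\theta_a$. For $\theta\in[\theta_i,\theta_{i+1}]$, the sequence $W_{m,a}(\theta)$ is nondecreasing up to $a=i$ and nonincreasing afterwards. We also have
\begin{align}
W_{m+1,a}&=\theta W_{m,a-1}+(1-\theta)W_{m,a},\label{pascal}\\
W_{m+1,a}'&=(m+1)(W_{m,a-1}-W_{m,a}).\nonumber
\end{align}
Thus $W_{m+1,a}$ is unimodal in $\theta$ with its peak at $\theta_a$, and likewise each $W_{m,a}$ is unimodal. By \eqref{pascal}, the peaks for $m+1$ trials are the crossing points for $m$ trials:
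\begin{equation}\label{touch}
W_{m,a}(\theta_a)=H_a,\qquad W_{m,a}(\theta_{a+1})=H_{a+1},\qquad0\le a\le A-1 .
\end{equation}

By symmetry we may assume $0<\theta\le\theta'\le\half$, the case $\theta=0$ being trivial. Choose $a\le i$ with $\theta\in(\theta_a,\theta_{a+1}]$ and $\theta'\in(\theta_i,\theta_{i+1}]$. Then $i<A/2$. By \eqref{pascal}, a best window for $B(m+1,\theta')$ starts at $i$ or $i+1$. By Lemma 4.2 and \eqref{pascal}, its probability $M'$ satisfies
\begin{equation*}
M'\le\max(H_i,H_{i+1})=H_i\quad\text{and}\quad M'\le W_{m,i}(\theta').
\end{equation*}
If $a<i$, unimodality and \eqref{touch} give $W_{m,a}(\theta)\ge\min(H_a,H_{a+1})\ge H_i\ge M'$. If $a=i$, they give $W_{m,a}(\theta)\ge\min(H_i,W_{m,i}(\theta'))\ge M'$.\done

Three further one-dimensional facts are proved in Appendix 1. The first says that added trials gain a scale factor smaller than 1.

\head{Lemma 4.3.} For $s\ge0$, $B(s,\half)\succ_\kappa B(s+2,\half)$ with $\kappa=1-\frac1{2(s+1)}$.\done

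\head{Lemma 4.4.} For all $m$, $\theta$, and $v$, $B(m,\theta)*B(1,v)\succ B(m,\theta)*B(2,\half)$.\done

\head{Lemma 4.5.} Consider $s$ independent Bernoulli trials with odds $o_1,\dots,o_s$ in $(0,\infty)$, of which $o_s$ is the largest. Let $\pi(x)$ be the conditional probability that trial $s$ succeeds, given $x$ successes in all. Then
\begin{equation*}
\pi(x+1)-\pi(x)\le\frac{o_s}{o_1+\cdots+o_s},\qquad0\le x<s .
\end{equation*}
\done

\sect{5. Three cells.}
Any $\p$ can be brought to $\uu$ by $k-1$ transfers between pairs of cells, so it is tempting to apply Proposition 4.1(i) $k-1$ times. The difficulty is that the first extra trial destroys the multinomial form, which the next step needs. We therefore work with three cells and move all extra trials into two of them, which will not be used again. This costs a scale factor $1+O(1/m)$, where $m$ is the total count in the three cells, and Lemma 4.3 recovers that factor.

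\head{Proposition 5.1.} Let $w_1,w_2,w_3\ge0$, and put $g=2-w_3$ and $b=w_1+w_2-g$. Suppose that $g$ lies between $w_1$ and $w_2$, and that either
\begin{equation*}
\text{(A)}\ \ g\ge\half\qquad\text{or}\qquad\text{(B)}\ \ 1\le b\le2 .
\end{equation*}
Let $\X$ count $m$ trials with cell probabilities proportional to $(w_1,w_2,w_3)$. Let $\Y$ count $m$ trials with cell probabilities proportional to $(b,1,1)$, together with 35 fair trials on cells 2 and 3. Then $\X\succ\Y$.

\head{Proof.} For a pmf $\mu$ on $\{0,\dots,m+2\}$, let $F[\mu]$ be the law of three counts with total $m+3$, in which the first count $x$ has pmf $\mu$ and the second has conditional pmf $B(m+3-x,\half)$. Put $\theta=w_1/(b+g)$ and $\theta'=b/(b+g)$, so that $|\theta'-\half|\le|\theta-\half|$. Set $(\ell,v)=(1,\theta')$ in case (A) and $(\ell,v)=(2,\half)$ otherwise, and let
\begin{equation*}
\mu_i=B\Big(m,\frac b{b+2}\Big)*B(i,v),\qquad0\le i\le\ell .
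\end{equation*}

{\it Step 1: $\X\succ F[\mu_\ell]$.} Given $X_3=m-t$, the count $X_1$ has pmf $B(t,\theta)$. By Proposition 4.1(i), and by Lemma 4.4 if $\ell=2$,
\begin{equation*}
B(t,\theta)\succ B(t,\theta')*B(\ell,v).
\end{equation*}
By conditioning, $\X\succ\X'$, where $\X'$ counts $m$ trials with probabilities proportional to $(b,g,w_3)$ and $\ell$ trials with probabilities $(v,1-v,0)$. The count $X_1'$ has pmf $\mu_\ell$. Given $X_1'=x$, Lemma 2.2 shows that $X_2'$ is a Bernoulli sum with at most $m+2-x$ terms. Proposition 4.1(ii) and conditioning give $\X'\succ F[\mu_\ell]$.

{\it Step 2: $F[\mu_\ell]\succ_\kappa F[\mu_0]$ with $\kappa=\frac{m+6}{m+2}$.} If $b=0$ the two laws coincide, so let $b>0$. The odds of each of the $\ell$ extra trials for cell 1 are $K$ times those of an original trial. Here $K=2/g\in[1,4]$ if $\ell=1$, and $K=2/b\in[1,2]$ if $\ell=2$.

Define $\pi$ as in Lemma 4.5 for the $m+i$ trials that make up $\mu_i$, $i\ge1$. Forgetting the last trial carries $\mu_i$ to $\mu_{i-1}$ through the matrix
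\begin{equation*}
Q(x,x-1)=\pi(x),\qquad Q(x,x)=1-\pi(x).
\end{equation*}
Its column sums are $1+\pi(x+1)-\pi(x)\le1+K/(m+iK)$. Since $B(m+3-x,\half)\succ B(m+4-x,\half)$, Lemma 2.1 compares $F[\mu_i]$ with $F[\mu_{i-1}]$ with this factor. The product of the factors is at most $1+\frac4{m+4}$ if $\ell=1$, and at most $(1+\frac2{m+4})(1+\frac2{m+2})=\frac{m+6}{m+2}$ if $\ell=2$.

{\it Step 3: a better factor for small $m$.} For every $t$ we have $B(t,\theta)\succ_{4/3}B(t,\theta')$. This is clear for $t\le1$, and follows from Proposition 4.1(i) and \eqref{delete} for $t\ge2$. Repeating Step 1 with this comparison and $\ell=0$ gives $\X\succ_{4/3}F[\mu_0]$. With $m_*=\max(m,10)$, we have now shown that
\begin{equation*}
\X\succ_{\kappa_0}F[\mu_0],\qquad\kappa_0=1+\frac4{m_*+2}.
\end{equation*}

{\it Step 4: recovering the factor.} The count $Y_1$ has pmf $\mu_0$, and given $Y_1=x$ the count $Y_2$ has pmf $B(m+35-x,\half)$. Sixteen applications of Lemma 4.3 and conditioning give $F[\mu_0]\succ_{\kappa_1}\Y$, where
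\begin{equation*}
\kappa_1=\prod_{i=0}^{15}\Big(1-\frac1{2(m_*+4+2i)}\Big)\le\Big(1+\frac{32}{m_*+4}\Big)^{-1/4}.
\end{equation*}
The inequality uses $1-z\le e^{-z}$ and comparison of the resulting sum with an integral. By convexity, $(1+z)^4\le1+\frac{175}{27}z$ on $[0,\frac13]$. Since $\frac{m_*+4}{m_*+2}\le\frac76$,
\begin{equation*}
\kappa_0^4\le1+\frac{700}{27}\cdot\frac76\cdot\frac1{m_*+4}<1+\frac{32}{m_*+4}.
\end{equation*}
Hence $\kappa_0\kappa_1\le1$.\done

\sect{6. The general multinomial case.}
Group the cells into the pairs $(1,2),(3,4),\dots$, leaving the last cell alone if $k$ is odd. Let $\W_j$ count $j$ fair trials on each pair. The vectors in each sum below are independent.

\head{Proposition 6.1.} If $\X\sim f_{n,\p}$ and $\X^0\sim f_{n,\uu}$, then $\X\succ\X^0+\W_{35}$.

\head{Proof.} We use induction on $k$, for all $n$ and $\p$ together. The case $k=1$ is trivial and the case $k=2$ follows from Proposition 4.1. Let $k\ge3$, and let $a_1\le\cdots\le a_k$ be the numbers $kp_j$, whose average is 1. We first find three of them that satisfy the hypotheses of Proposition 5.1.

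If $a_1+a_k\ge2$, take $(w_1,w_2,w_3)=(a_2,a_k,a_1)$. Then $g=2-a_1\ge1$, and $a_2\le g\le a_k$ because $a_1+a_2\le2$. This is case (A).

If $a_1+a_k<2$, the other $k-2$ numbers average more than 1, so $a_{k-1}>1$. Take $(w_1,w_2,w_3)=(a_1,a_k,a_{k-1})$. Then $a_1<2-a_k\le g<1<a_k$. Moreover $b=a_1+a_k-g$ lies in $[2-2g,2]$, since $a_k\ge2-g$. So (B) holds whenever (A) fails.

Condition on the counts outside these three cells and apply Proposition 5.1. After relabelling the cells, $\X$ majorizes the sum of 35 fair trials on the pair $(1,2)$ and a multinomial vector with $n$ trials whose first two cell probabilities equal $1/k$. Given the first two counts of this sum, the remaining $k-2$ counts are multinomial. Apply the induction hypothesis to them, by conditioning.\done

It remains to replace $\W_{35}$ by trials that are uniform on all $k$ cells. Some pairs may then receive fewer than 35 trials, and this loss must be offset by the pairs that receive more. Say that a count vector is {\it fairly split} if, given the pair totals and the unpaired count (if any), the splits within the pairs are independent binomials with parameter $\half$.

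\head{Proposition 6.2.} Let $\X$ be fairly split, let $\Y\sim f_{c,\uu}$, and let $J\sim B(c,2/k)$. If
\begin{equation}\label{J}
\E(j-J)^+\le\half\,\P[J\ge j+2],
\end{equation}
then $\X+\W_j\succ\X+\Y$.

\head{Proof.} For integers $t,i\ge0$ define
\begin{equation*}
\lambda_t(i)=1+\frac{(j-i)^+-\half{\bf 1}\{i\ge j+2\}}{t+1}.
\end{equation*}
This is positive and nonincreasing in $i$, and $\E\lambda_t(J)\le1$ by \eqref{J}. For $0\le i\le t$,
\begin{equation}\label{lam}
B(t-i+j,\half)\succ_{\lambda_t(i)}B(t,\half).
\end{equation}
For $i\le j$ this follows by iterating \eqref{delete}, and for $i=j+1$ by adding a trial. For $i\ge j+2$, add trials to reach $B(t-2,\half)$ and apply Lemma 4.3.

Let ${\bf a}$ and ${\bf J}$ list the pair totals and the unpaired count of $\X$ and $\Y$, respectively, and let ${\bf b}={\bf a}+{\bf J}$. Given ${\bf a}$, the vector $\X+\W_j$ has pmf $\bigotimes_lB(a_l+j,\half)$, where $l$ runs over the pairs. Given ${\bf b}$, the vector $\X+\Y$ has pmf $\bigotimes_lB(b_l,\half)$. Apply Lemma 2.1 with $Q({\bf a},{\bf b})=\P[{\bf J}={\bf b}-{\bf a}]$. By \eqref{lam} and \eqref{tensor} we may take $\kappa({\bf a},{\bf b})=\prod_l\lambda_{b_l}(b_l-a_l)$. For each fixed ${\bf b}$,
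\begin{equation*}
\sum_{\bf a}Q({\bf a},{\bf b})\kappa({\bf a},{\bf b})\le\E\prod_l\lambda_{b_l}(J_l)\le\prod_l\E\lambda_{b_l}(J_l)\le1 .
\end{equation*}
The middle inequality holds for any nonnegative nonincreasing functions, because the multinomial vector ${\bf J}$ is negatively associated (Joag-Dev and Proschan (1983)).\done

\head{Proof of \eqref{main}.} An ecp multinomial vector is fairly split. By Propositions 6.1 and 6.2 it suffices to check \eqref{J} for $j=35$ and $c=24k$. Here $\E J=48$, so
\begin{equation*}
\E e^{(35-J)/3}\le\exp\{{\textstyle\frac{35}3}-48(1-e^{-1/3})\}<0.15 .
\end{equation*}
Since $z^+\le(3/e)e^{z/3}$, the left side of \eqref{J} is less than $0.17$. Since $\P[J\le36]\le0.15e^{1/3}<0.21$, the right side exceeds $0.39$.\done

\sect{7. The lower bounds.}
We now complete the proofs of Theorems 3.2 and 3.3 by comparing the largest probabilities. Let $h=\lfloor k/2\rfloor$ and $0\le c\le h$. For an integer $\lambda\ge1$ put $T=k\lambda$, $n=T-c$, and $s=h-c$. Let $s$ of the integers $a_1,\dots,a_k$ equal $\lambda+1$ and the rest equal $\lambda$, and take $p_j=a_j/(T+s)$. Since $a^x/x!\le a^a/a!$ for integers $a\ge1$ and $x\ge0$,
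\begin{equation*}
\max f_{n,\p}\le\frac{n!}{(T+s)^n}\prod_j\frac{a_j^{a_j}}{a_j!},\qquad\text{while}\qquad\max f_{T,\uu}=\frac{T!}{T^T}\Big(\frac{\lambda^\lambda}{\lambda!}\Big)^k .
\end{equation*}
Therefore
\begin{equation}\label{R}
\frac{\max f_{n,\p}}{\max f_{n+c,\uu}}\le R:=\frac{n!\,T^c}{T!}\Big(1+\frac sT\Big)^{-n}\Big(1+\frac1\lambda\Big)^{\lambda s}.
\end{equation}
As $\lambda\to\infty$,
\begin{equation*}
2T\log R\to c(c-1)+s^2+2cs-sk=c(k-1)-h(k-h).
\end{equation*}
If $c<h(k-h)/(k-1)$, which implies $c\le h$, then $R<1$ for large $\lambda$ and $f_{n,\p}$ does not majorize $f_{n+c,\uu}$. Since $h(k-h)=\lfloor k^2/4\rfloor$, this proves \eqref{ck}. Together with Proposition 4.1 it gives $c_2=1$.

For Theorem 3.3(ii) take $c=0$, so that $n=k\lambda$, and put $\eta=h/k\in[\frac13,\half]$. The function $z\mapsto\log(1+z/\lambda)$ has second derivative at most $-1/(4\lambda^2)$ on $[0,1]$. Hence
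\begin{equation*}
-\log R=n\Big[\log\Big(1+\frac\eta\lambda\Big)-\eta\log\Big(1+\frac1\lambda\Big)\Big]\ge\frac{n\eta(1-\eta)}{8\lambda^2}\ge\frac{k^2}{36n}.
\end{equation*}
For $\alpha$ close to 1 we have $N_{n,r}(\p;\alpha)=(1-\alpha)/(\max f_{n,\p})^r$, and the same holds for $\uu$. By \eqref{R}, the ratio of the Type 2 error probabilities is then at least $R^{-r}$.\done

\sect{8. Non-identical trials.}
Proposition 4.1(ii) does not require identical trials. When repeated averaging of pairs leads exactly to $\uu$, the same is true for $k$ cells.

\head{Theorem 8.1.} Let $k=2^q$ with $q\ge1$. If $\X$ counts $n$ independent trials with arbitrary distributions on the $k$ cells, then $\X\succ f_{n+qk,\uu}$.

\head{Proof.} First, \eqref{J} holds for $j=1$ and $c=k$. For $k=2$ both sides vanish. For $k\ge4$ the left side is $\P[J=0]$, and
\begin{equation*}
\frac{\P[J=3]+\P[J=4]}{\P[J=0]}=\frac43\cdot\frac{k(k-1)}{(k-2)^2}+\frac23\cdot\frac{k(k-1)(k-3)}{(k-2)^3}\ge2 .
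\end{equation*}

Label the cells by $\{0,1\}^q$ and pair those that differ only in the first digit. Take one pair and condition on the counts outside it. By Lemma 2.2 and Proposition 4.1(ii), $\X$ majorizes the count vector obtained by averaging each trial's two probabilities on this pair and adding one fair trial there. Doing this for each pair in turn gives $\X\succ\X'+\W_1$, where $\X'$ counts the $n$ averaged trials and is fairly split. By Proposition 6.2, $\W_1$ can be replaced by $k$ uniform trials.

Repeat for the other digits. Uniform trials are unchanged by averaging, and after $q$ rounds all trials are uniform.\done

\head{Remark 8.2.} The constant 24 is not optimal; for example, Theorem 8.1 gives $c_4\le8$. We do not know the exact value of $c_k$ for $k\ge3$, nor whether $O(k)$ extra trials suffice for non-identical trials.\done

\vskip14pt
\centerline{\bf Appendix 1}

\head{Proof of Lemma 4.2.} Put $T=m+2=A+d$. For real $0<a<T$, the logit of a Beta$(a,T-a)$ variable has density
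\begin{equation*}
g_a(z)=\exp\{az-\psi(a)-T\omega(z)\},\qquad\omega(z)=\log(1+e^z).
\end{equation*}
Its mean is $\psi'(a)$, and $\psi$ is strictly convex and symmetric about $T/2$. For $0<a<A$ the densities $g_a$ and $g_{a+d}$ cross only at $z_*=[\psi(a+d)-\psi(a)]/d$. By the relation between binomial and beta tails, the function
\begin{equation*}
H(a)=\int_{-\infty}^{z_*}(g_a-g_{a+d})\,dz
\end{equation*}
equals $H_a$ at the integers in $(0,A)$. Since $H_0=1$, it suffices to show that $H'(a)\le0$ for $0<a<A/2$. For such $a$ we have $z_*<0$.

Let $U_0$ and $U_1$ have densities $h_0(u)=g_a(z_*+u)$ and $h_1(u)=g_{a+d}(z_*-u)$. The integrand above vanishes at $z_*$, and $\partial_ag_a=(z-\psi'(a))g_a$. Hence $H'(a)=C_1-C_0$, where, with $\pi_i=\P[U_i>0]$,
\begin{equation*}
C_i={\rm Cov}(U_i,{\bf 1}\{U_i>0\})=(1-\pi_i)\E U_i^++\pi_i\E U_i^- .
\end{equation*}

Let $\Delta=h_0-h_1$. From $g_{a+d}(z_*+u)=e^{du}g_a(z_*+u)$ we obtain $\Delta(-u)=-e^{du}\Delta(u)$. As $\Delta$ integrates to zero over the line,
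\begin{equation}\label{zero}
\int_0^\infty(e^{du}-1)\Delta(u)\,du=0 .
\end{equation}
Next,
\begin{equation*}
\log\frac{h_0(u)}{h_1(u)}=(2a+d)u-T[\omega(z_*+u)-\omega(z_*-u)].
\end{equation*}
This vanishes at 0. It is strictly concave for $u>0$, because $z_*<0$ and $\omega''(z)$ is a strictly decreasing function of $|z|$. In view of \eqref{zero}, $\Delta$ changes sign exactly once on $(0,\infty)$, from $+$ to $-$. Therefore $\int_0^\infty\phi\Delta\ge0$ whenever $\phi(u)/(e^{du}-1)$ is decreasing. The choices $\phi(u)=1$, $u$, and $-ue^{du}$ give
\begin{equation*}
\pi_0\ge\pi_1,\qquad\E U_0^+\ge\E U_1^+,\qquad\E U_0^-\ge\E U_1^- .
\end{equation*}
Finally, $\E U_1=z_*-\psi'(a+d)\le0$ by convexity, so $\E U_1^-\ge\E U_1^+$. Thus $C_0\ge(1-\pi_0)\E U_1^++\pi_0\E U_1^-\ge C_1$.\done

\head{Proof of Proposition 4.1(ii).} We adapt the extremal method of Hoeffding (1956). Fix an integer $1\le d\le m$, and minimize $M_S(d)$ over the parameters $(v_1,\dots,v_m)\in[0,1]^m$ of a Bernoulli sum $S$. We may assume that the minimum $M$ is less than 1. Changing a parameter from 0 or 1 to $\half$ amounts to a shift and the addition of an independent variable, so it does not increase $M_S(d)$. Hence there is a minimizer in $(0,1)^m$. By part (i) it suffices to show that its coordinates are equal.

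By strict log concavity, there is either one best window or two adjacent ones. Near the minimizer, $M_S(d)$ is the maximum of their probabilities, so some convex combination of their gradients vanishes. That is, for some $a$ and some independent Bernoulli variable $I$, possibly degenerate, the function
\begin{equation*}
G(v_1,\dots,v_m)=\P[a\le S+I\le a+d-1]
\end{equation*}
equals $M$ and is stationary at the minimizer.

As a function of $v_i$ and $v_j$, $G$ has the form $b_0+b_1(v_i+v_j)+b_2v_iv_j$. If $v_i\ne v_j$, stationarity forces $b_1=b_2=0$. Let $g$ be the pmf of $S+I$ with terms $i$ and $j$ removed. It then gives the same probability $M$ to the windows starting at $a-2$, $a-1$, and $a$. So $g(x)=g(x+d)$ for both $x=a-2$ and $x=a-1$. By strict log concavity, this is possible only if all these values are zero. Since the support of $g$ is an interval, $M$ is then 0 or 1, a contradiction.\done

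\head{Proof of Lemma 4.3.} Let $f=B(s,\half)$ and $g=f*B(2,\half)$. The function $M_f(\kappa d)$ is concave, and $M_g$ is linear between the points $d=0$, $d=s+1-2a$ for integers $0\le a\le s/2$, and $d=s+3$. It suffices to compare them at these points. The last is immediate, since $\kappa(s+3)\ge s+1$.

For $d=s+1-2a$, the best windows for $f$ and $g$ are $\{a,\dots,s-a\}$ and $\{a+1,\dots,s+1-a\}$. Thus
\begin{equation*}
M_f(d)-M_g(d)=\frac{f(a)-f(a-1)}2=\frac{f(a)\,d}{2(s+1-a)}\ge(1-\kappa)d\,f(a).
\end{equation*}
The right side equals $M_f(d)-M_f(\kappa d)$, because $(1-\kappa)d\le\half$ and $M_f$ has slope $f(a)$ on $[d-1,d]$.\done

\head{Proof of Lemma 4.4.} Fix an integer $d\ge1$. The window probabilities of $B(m,\theta)$ form a log concave sequence, being the convolution of two such sequences. Shift and rescale it to a sequence $G$ with maximum $G(0)=1$, and write $G(-1)=1-x$ and $G(1)=1-y$. Put $h=xy/(x+y)$, with $h=0$ if $x=y=0$.

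On this scale, $B(m,\theta)*B(1,v)$ has windows of probabilities $1-vx$ and $1-(1-v)y$. The larger is at least $1-h$. The window probabilities of $B(m,\theta)*B(2,\half)$ are $\frac14[G(a-1)+2G(a)+G(a+1)]$. For $a=0$ this is $1-(x+y)/4\le1-h$. For $a\ge1$, since $G(2)\le(1-y)^2$ and $x,y\le1$, it is at most
\begin{equation*}
(1-y/2)^2\le\frac1{1+y}\le1-h .
\end{equation*}
The case $a\le-1$ is symmetric.\done

\head{Proof of Lemma 4.5.} Let $e_x$ be the elementary symmetric polynomial of degree $x$ in the odds, and let $e_x^{(i)}$ be the same with $o_i$ omitted. Given $x$ successes, trial $i$ fails with probability $e_x^{(i)}/e_x$. Since $e_x=e_x^{(i)}+o_ie_{x-1}^{(i)}$, its conditional success probability increases by
\begin{equation*}
\delta_i=o_i\,\frac{(e_x^{(i)})^2-e_{x-1}^{(i)}e_{x+1}^{(i)}}{e_xe_{x+1}}
\end{equation*}
when $x$ increases by 1. The numerator of the fraction is a symmetric polynomial whose nonzero coefficients have the form $\binom{2l}l-\binom{2l}{l-1}>0$. It is therefore smallest when the largest of the odds is omitted, so $\delta_i\ge(o_i/o_s)\delta_s$. Now use $\sum_i\delta_i=1$.\done

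\vskip14pt
\centerline{\bf Appendix 2}

\head{Proof of Theorem 3.4.} The case $k=2$ is contained in \eqref{regions}, so let $D=r(k-1)\ge2$. Regard $f_{n,\p}^{\otimes r}$ as a pmf on $\mathbb Z^D$ by dropping the last count of each observation. Put $\eps=n^{-1/2}$ and $y=\eps(x-\E x)$. Let $\phi_\p$ be the limiting normal density of $y$; its covariance matrix has determinant $(\prod p_j)^r$.

Define $U_{n,\p}(t)=\sum_x(f_{n,\p}^{\otimes r}(x)-t)^+$. Any $h$ with $0\le h\le1$ satisfies $\sum hf_{n,\p}^{\otimes r}\le U_{n,\p}(t)+t\sum h$. Hence
\begin{equation}\label{dual}
N_{n,r}(\p;\alpha)=\max_{t>0}\frac{1-\alpha-U_{n,\p}(t)}t,
\end{equation}
and the maximum is attained at the critical value of the PST.

Suppose that the theorem fails along a sequence $n\to\infty$ with $\p_n\to\p_*$ and $\alpha_n\to\alpha_*\in(0,1)$. If $\p_*$ has a zero coordinate, Chebyshev's inequality shows that $\eps^DN_{n,r}(\p_n;\alpha_n)\to0$. Otherwise the local limit theorem shows that it tends to $C(\alpha_*)(\prod p_{*j})^{r/2}$, where $C(\alpha_*)>0$ does not depend on $\p_*$. Since the product is uniquely maximized at $\uu$, we must have $\p_*=\uu$. The critical values for $\p_n$ then have the form $t_n=\eps^D\tau_n$, with $\tau_n\to\tau_*\in(0,\max\phi_\uu)$.

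Let $\Omega$ be a closed ball about 0 whose interior contains $\{\phi_\uu\ge\tau_*/2\}$. By Stirling's series, uniformly for $y\in\Omega$ and $\p$ near $\uu$,
\begin{equation*}
\eps^{-D}f_{n,\p}^{\otimes r}(x)=F(y)+O(\eps^3),\qquad F=\phi_\p\,(1+\eps P_1+\eps^2P_2).
\end{equation*}
Here $P_1$ is an odd and $P_2$ an even polynomial in $y$, with coefficients smooth in $\p$. Put $G=(F-\tau)^+{\bf 1}_\Omega$ and $\Phi(\p,\eps,\tau)=\int G$. For $(\p,\eps,\tau)$ near $(\uu,0,\tau_*)$, the support $K$ of $G$ is a small smooth perturbation of an ellipsoid, and $\nabla F\ne0$ on $\partial K$. So $\Phi$ is smooth there. It is even in $\eps$, by the substitution $y\mapsto-y$. We claim that, uniformly for $(\p,\tau)$ near $(\uu,\tau_*)$,
\begin{equation}\label{riemann}
U_{n,\p}(\eps^D\tau)=\Phi(\p,\eps,\tau)+o(\eps^2).
\end{equation}

By the local limit theorem, points outside $\Omega$ do not contribute to the left side. It therefore differs by $O(\eps^3)$ from the Riemann sum of $G$ over a translate of $\eps\mathbb Z^D$. We estimate this sum by the smoothing method for lattice points (cf.\ Hlawka (1950)).

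The distributional Laplacian of $G$ is ${\bf 1}_K\nabla^2F+|\nabla F|\sigma$, where $\sigma$ is surface measure on $\partial K$. The first term has Fourier transform $O(|\xi|^{-1})$, by the divergence theorem. The second is a smooth density on a compact hypersurface of nonvanishing curvature, so its Fourier transform is $O(|\xi|^{-(D-1)/2})$, uniformly under small smooth perturbations (Stein (1993), Chapter VIII). Thus $\widehat G(\xi)=O(|\xi|^{-5/2})$.

Let $\chi$ be a smooth even probability density supported in the unit ball. For $0<\eta<1$, let $G_\eta$ be the convolution of $G$ with $\chi$ scaled to radius $\eta\eps$. Then $G-G_\eta$ is $O(\eta\eps)$ at the $O(\eps^{1-D})$ lattice points within $\eps$ of $\partial K$, and $O(\eta^2\eps^2)$ elsewhere. The two Riemann sums therefore differ by $O(\eta\eps^2)$. By Poisson summation, that of $G_\eta$ differs from $\int G$ by at most
\begin{equation*}
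\sum_{\xi\in\mathbb Z^D\setminus\{0\}}|\widehat G(\xi/\eps)|\,|\widehat\chi(\eta\xi)|\le C_\eta\,\eps^{5/2}.
\end{equation*}
Letting $\eps\to0$ and then $\eta\to0$ proves \eqref{riemann}.

Put $\gamma=\half\partial_\eps^2\Phi(\uu,0,\tau_*)$. Since $\Phi$ is even in $\eps$, \eqref{riemann} gives
\begin{align*}
U_{n,\p_n}(t_n)&=\Phi(\p_n,0,\tau_n)+\gamma/n+o(1/n),\\
U_{n+1,\uu}(t_n)&=\Phi\big(\uu,0,(1+1/n)^{D/2}\tau_n\big)+\gamma/n+o(1/n).
\end{align*}
If $\phi$ is the standard normal density on $\mathbb R^D$, a change of variables shows that
\begin{equation*}
\Phi(\p,0,\tau)=\int\Big(\phi-\tau\big({\textstyle\prod}p_j\big)^{r/2}\Big)^+\ge\Phi(\uu,0,\tau).
\end{equation*}
Also $\partial_\tau\Phi=-{\rm vol}(K)$. Consequently
\begin{equation*}
U_{n,\p_n}(t_n)-U_{n+1,\uu}(t_n)\ge\frac{D\tau_*\,{\rm vol}\{\phi_\uu>\tau_*\}+o(1)}{2n}>0
\end{equation*}
for large $n$. By \eqref{dual}, $N_{n,r}(\p_n;\alpha_n)<N_{n+1,r}(\uu;\alpha_n)$, a contradiction.\done

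\vskip15pt
\centerline{\bf References}
\def\new{\vskip.25cm\nid\hangindent=1.5pc}

\new [HJ] Hillion, E. and O. Johnson (2017). A proof of the Shepp-Olkin entropy concavity conjecture. {\it Bernoulli} {\bf 23} 3638-3649.

\new [Hl] Hlawka, E. (1950). \"Uber Integrale auf konvexen K\"orpern I. {\it Monatsh. Math.} {\bf 54} 1-36.

\new [HL] Hodges, J. L. and E. L. Lehmann (1970). Deficiency. {\it Ann. Math. Statist.} {\bf 41} 783-801.

\new [Ho] Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. {\it Ann. Math. Statist.} {\bf 27} 713-721.

\new [JP] Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. {\it Ann. Statist.} {\bf 11} 286-295.

\new [MMR] Madiman, M., J. Melbourne, and C. Roberto (2023). Bernoulli sums and R\'enyi entropy inequalities. {\it Bernoulli} {\bf 29} 1578-1599.

\new [MOA] Marshall, A. W., I. Olkin, and B. C. Arnold (2011). {\it Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.

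\new [P] Perlman, M. D. (2024). Pure significance tests for multinomial and binomial distributions: the uniform alternative. arXiv:2404.13248.

\new [R] Resin, J. (2023). A simple algorithm for exact multinomial tests. {\it J. Comput. Graph. Statist.} {\bf 32} 539-550.

\new [SD] Schilling, M. F. and J. A. Doi (2014). A coverage probability approach to finding an optimal binomial confidence procedure. {\it Amer. Statistician} {\bf 68} 133-145.

\new [SO] Shepp, L. A. and I. Olkin (1981). Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution. In {\it Contributions to Probability}, 201-206. Academic Press, New York.

\new [S] Stein, E. M. (1993). {\it Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.} Princeton University Press.

\new [Wag] Wagner, D. G. (2011). Multivariate stable polynomials: theory and applications. {\it Bull. Amer. Math. Soc.} {\bf 48} 53-84.

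\new [Wan] Wang, H. (2026). The sharp R\'enyi and Tsallis threshold in the Shepp-Olkin concavity problem. arXiv:2609.27433.

\end{document}
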